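# Optimal Strong Approximation for U-statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic confidence sequences for a U-statistic rest on an almost sure approximation of its path by a Brownian motion or, in the degenerate case, by a quadratic Gaussian chaos. We determine the best possible accuracy of this approximation at polynomial rates. No coupling can have an error much below half the largest jump of the statistic. We construct a coupling that attains this bound up to a remainder of smaller polynomial order. As a consequence, for every $p>2$, a degenerate degree-two U-statistic can be approximated with error $o(n^{-3/2+1/p})$ if and only if two explicit moments of its kernel are finite. This is the counterpart of the Komlós–Major–Tusnády theorem and its converse. It loses no logarithmic factor and imposes no condition on the eigenvalues, the eigenfunctions or the sample space.

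## 1 Introduction

The large-sample behavior of a U-statistic is decided by the first nonzero term of its Hoeffding decomposition (Hoeffding, 1948). If that term is linear, the statistic behaves like a sample mean. If it is quadratic, the statistic fluctuates on the scale $1/n$ and its limit is a weighted sum of centered chi-square variables. The second case describes kernel and energy two-sample statistics under the null hypothesis (Gretton et al., 2012; Székely and Rizzo, 2013).

Continuous monitoring requires more than a limit law at one sample size. Waudby-Smith et al. (2024) therefore base asymptotic confidence sequences on strong approximations, which keep the whole path close to a Gaussian one. Cai, Hu and Li (2026) developed this approach for degree-two U-statistics. In the nondegenerate case their approximation error is $o(n^{-1+1/p})$ under $p$ moments. In the degenerate case it is $o(\log\log n/n)$, a bound that exceeds the standard deviation of the statistic and does not improve with more moments. We ask what the true error is.

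For sums of i.i.d. variables the rate is classical. An error $o(n^{1/p})$ is attainable exactly when the $p$th moment is finite (Breiman, 1967; Komlós, Major and Tusnády, 1976; Major, 1976). Skorokhod embedding gives this for $p<4$, and larger $p$ require a different construction. A degenerate U-statistic is a quadratic form in infinitely many partial sums, and coupling these sums as a vector leads to rates that depend on the decay of the eigenvalues.

Almost sure approximations for degenerate kernels go back to Dehling, Denker and Philipp (1984). See Dehling (1989) for the iterated logarithm scale, Kanagawa and Yoshihara (1994) for dependent data, and Kifer (2023) for finite-dimensional product kernels. More recently, Liu, Liu, Shao, Shi and Xu (2026) found optimal Berry–Esseen rates at a single sample size. Liu, Feng, Peng and Wang (2026) approximated boundary-crossing probabilities at a small polynomial rate for trace-class kernels. Li, Cai and Hu (2026) modified the statistic so that Gaussian boundaries apply. None of these results identifies the best accuracy for the path of the original statistic.

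We show that at polynomial rates the jumps of the statistic are the only obstruction. A path with small steps must miss a jump by half its size on one side. Theorems 1 and 2 construct couplings whose error is this half-jump, up to a remainder of smaller polynomial order. We have not found this statement in the literature even for i.i.d. sums. Theorem 3 then gives necessary and sufficient moment conditions for every rate strictly between $n^{-3/2}$ and $n^{-1}$.

The construction has two stages. We first couple a truncated statistic with its Gaussian counterpart, with no dependence on the spectrum. After the discarded part is restored, the error is too large, but it varies slowly between isolated jumps. We then cancel its slowly varying part by slightly tilting the laws of both samples. The tilted laws are absolutely continuous with respect to the original ones, and a zero–one law lets us restore the exact marginals.

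Section 2 sets up the notation and Section 3 states the results. Section 4 gives examples and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

**Hoeffding decomposition.** Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space. Let $h$ be a symmetric kernel with $\mathbb Eh^2(X_1,X_2)<\infty$, and put $\theta=\mathbb Eh(X_1,X_2)$. Define
$$h_1(x)=\mathbb Eh(x,X_1)-\theta,\qquad h_2(x,y)=h(x,y)-\theta-h_1(x)-h_1(y).$$
The kernel $h_2$ is canonical, meaning that it is centered in each argument. The U-statistic $U_n=\binom n2^{-1}\sum_{i<j\le n}h(X_i,X_j)$ satisfies
$$U_n-\theta=\frac2nS_n+\binom n2^{-1}M_n,\qquad S_n=\sum_{i\le n}h_1(X_i),\quad M_n=\sum_{i<j\le n}h_2(X_i,X_j).$$
It is degenerate if $\sigma^2=\mathbb Eh_1^2(X_1)$ vanishes. The jumps of $M$ are
$$D_n=M_n-M_{n-1}=\sum_{i<n}h_2(X_i,X_n).$$

**Gaussian chaos and couplings.** Let $\mathcal K$ be the integral operator on $L^2(P)$ with kernel $h_2$. Let $\lambda_\ell$ be its nonzero eigenvalues and $\psi_\ell$ the corresponding orthonormal eigenfunctions. For independent standard Brownian motions $W_\ell$, put
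$$Q_n=\frac12\sum_\ell\lambda_\ell\{W_\ell^2(n)-n\}.$$
A *coupling* is a construction of the Brownian motions on an extension of the probability space of the data.

The increment $Q_n-Q_{n-1}$ is a second-order Gaussian chaos with variance $O(n)$, so it is $O_{a.s.}(\sqrt n\log n)$. Hence **every** coupling satisfies
$$\max_{k\le n}|M_k-Q_k|\ \ge\ \frac12\max_{k\le n}|D_k|-O_{a.s.}(\sqrt n\log n).\tag{1}$$
Likewise, every Brownian motion $W$ satisfies
$$\max_{k\le n}|S_k-\sigma W(k)|\ \ge\ \frac12\max_{k\le n}|h_1(X_k)|-O_{a.s.}(\sqrt{\log n}).\tag{2}$$

**Moment condition.** Let $\kappa(x)=\{\mathbb Eh_2^2(x,X_1)\}^{1/2}$. For $2<p<\infty$ consider
$$\mathbb E\kappa^p(X_1)<\infty\quad\text{and}\quad\mathbb E|h_2(X_1,X_2)|^{4p/(p+2)}<\infty.\tag{$\mathrm M_p$}$$
This is implied by $\mathbb E|h(X_1,X_2)|^p<\infty$. The second exponent is always below four.

## 3 Main results

**Nondegenerate case.** The lower bound (2) is attained.

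**Theorem 1.** *Let $\sigma^2>0$ and $2<p<\infty$. Suppose that $\mathbb E|h_1(X_1)|^{p'}<\infty$ for every $2<p'<p$. There are $\tau,\eta>0$, depending only on $p$, and a coupling such that*
$$|S_n-\sigma W(n)|\le\frac12\max_{|k-n|\le n^{1-\tau}}|h_1(X_k)|+O_{a.s.}(n^{1/p-\eta})$$
*and*
$$\max_{k\le n}|S_k-\sigma W(k)|=\frac12\max_{k\le n}|h_1(X_k)|+O_{\mathbb P}(n^{1/p-\eta}).$$

The theorem transfers to $U_n$ because $n(U_n-\theta)=2S_n+O_{a.s.}(\log n)$.

**Degenerate case.** Now $U_n-\theta=\binom n2^{-1}M_n$. Our main theorem shows that (1) is attained as well.

**Theorem 2.** *Let $2<p<\infty$ and $\gamma=1/2+1/p$. Suppose that $(\mathrm M_{p'})$ holds for every $2<p'<p$. There are $\tau,\eta>0$, depending only on $p$, and a coupling such that*
$$|M_n-Q_n|\le\frac12\max_{|k-n|\le n^{1-\tau}}|D_k|+O_{a.s.}(n^{\gamma-\eta})\tag{3}$$
*and*
$$\max_{k\le n}|M_k-Q_k|=\frac12\max_{k\le n}|D_k|+O_{\mathbb P}(n^{\gamma-\eta}).\tag{4}$$

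The hypothesis allows $p$ to be the critical index, that is, the supremum of those $p'$ for which $(\mathrm M_{p'})$ holds. In that case the next theorem shows that $\limsup\log|D_n|/\log n=\gamma$. The remainder in (3) then has a strictly smaller growth exponent than the leading term.

**Theorem 3.** *Let $2<p<\infty$ and $\gamma=1/2+1/p$. The following are equivalent.*

1. *Some coupling satisfies $M_n-Q_n=o_{a.s.}(n^\gamma)$.*
2. *Some coupling satisfies $M_n-Q_n=O_{a.s.}(n^\gamma)$.*
3. *$D_n=O_{a.s.}(n^\gamma)$.*
4. *Condition $(\mathrm M_p)$ holds.*

*More generally, let $(a_n)$ be regularly varying with index in $(1/2,1)$. Some coupling satisfies $M_n-Q_n=o_{a.s.}(a_n)$ if and only if $D_n=o_{a.s.}(a_n)$.*

In the normalization of Cai, Hu and Li (2026, Theorem 4), a degenerate U-statistic therefore admits the approximation
$$U_n-\theta-n^{-2}\sum_\ell\lambda_\ell\{W_\ell^2(n)-n\}=o_{a.s.}(n^{-3/2+1/p})\tag{5}$$
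if and only if $(\mathrm M_p)$ holds.

**Remark 1.** Suppose that the chaos in (5) stays below $\Upsilon_m(n)$ for all $n\ge m$ with probability at least $1-\alpha$. Under $(\mathrm M_p)$, relation (5) gives
$$\liminf_{m\to\infty}\mathbb P\{\forall n\ge m:\ U_n-\theta\le\Upsilon_m(n)+n^{-3/2+1/p}\}\ge1-\alpha.$$
The added margin is polynomially smaller than $1/n$, and the boundary may have any shape.

**Remark 2.** For a square-integrable kernel of higher degree, the Hoeffding components of order three and above are $O_{a.s.}(n^{-3/2}\log n)$ by Doob's inequality. The characterization thus applies to U-statistics of any degree whose first nonzero projection is the second.

## 4 Examples

**Gini mean difference.** For $h(x,y)=|x-y|$ we have $h_1(x)=|x|+O(1)$. Suppose that $\mathbb P(|X_1|>x)\sim cx^{-p}$ with $p>2$. Under the coupling of Theorem 1,
$$(cn)^{-1/p}\max_{2\le k\le n}|k(U_k-\theta)-2\sigma W(k)|$$
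converges to the Fréchet law with distribution function $\exp(-x^{-p})$. By (2), no coupling has a stochastically smaller limit.

**Riesz energy.** Let $X_1$ be uniform on the $d$-dimensional flat torus, and let $h(x,y)=\operatorname{dist}(x,y)^{-\alpha}$ with $d/4<\alpha<d/2$. The statistic is degenerate and $\kappa$ is constant. Theorem 2 applies with $\gamma=2\alpha/d$.

Put $z=n^{\gamma-\epsilon}$ for a small $\epsilon>0$. With probability tending to one, no $D_k$ with $k\le n$ contains two terms above $z$, and by Bernstein's inequality its other terms sum to $O(z\log n)$. The variables $h(X_i,X_j)$ are pairwise independent, so their maximum has exact order $n^\gamma$. Hence the optimal error is half the interaction of the closest pair:
$$\max_{k\le n}|M_k-Q_k|=\{\tfrac12+o_{\mathbb P}(1)\}\max_{i<j\le n}h(X_i,X_j).$$

**Energy distance and MMD.** For paired observations in a metric space, the energy kernel is
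$$h\{(x,y),(x',y')\}=d(x,y')+d(x',y)-d(x,x')-d(y,y').$$
It is canonical when the two marginals agree, and $|h|\le2\min\{d(x,y),d(x',y')\}$. If $\mathbb Ed^2(X,Y)<\infty$, then $\kappa$ is bounded and $\mathbb Eh^4\le16\{\mathbb Ed^2(X,Y)\}^2$. A second moment of the data therefore gives (5) for every finite $p$. The same conclusion holds under the null for the maximum mean discrepancy (MMD) with any bounded kernel.

## 5 Concluding remarks

At polynomial rates, the best strong approximation of a degree-two U-statistic is determined by its jumps, including the leading constant. Three questions are not settled here. For bounded kernels, Proposition 1 below gives $M_n-Q_n=O_{a.s.}(\sqrt n\log^Cn)$, but we do not know the best power of the logarithm. At the other endpoint, Theorem 3 does not cover rates that differ from $n$ by a slowly varying factor. Finally, we do not treat kernels whose first nonzero projection has order three or more.

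## A Proofs of Theorems 1 and 2

### A.1 Conventions and two tools

In the appendices $h$ stands for $h_2$. We write $Y_n\lesssim n^c$ if $|Y_n|=O(n^{c+\epsilon})$ almost surely for every $\epsilon>0$. Two consequences of the Borel–Cantelli lemma are used repeatedly.

- By Doob's inequality, a martingale with $\mathbb E|Y_n|^2\lesssim n^{2c}$ and $c\ge0$ satisfies $Y_n\lesssim n^c$.
- Polynomially many centered Gaussian chaoses of order at most two, with standard deviations uniformly $\lesssim n^c$, have maximum $\lesssim n^c$.

Countably many measurable sets suffice to describe the kernel. We may therefore assume that the centered functions in $L^2(P)$ have a finite or countable orthonormal basis $(\varphi_k)$ containing the $\psi_\ell$. Let $Z_i=(Z_{ik})_k$ have independent standard normal entries. For a centered function $g$ or a canonical kernel $g$, respectively, put
$$g(Z_i)=\sum_k\langle g,\varphi_k\rangle Z_{ik},\qquad g(Z_i,Z_j)=\sum_{k,l}\langle g,\varphi_k\otimes\varphi_l\rangle Z_{ik}Z_{jl}\quad(i\ne j).$$
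A superscript $Z$ means that a statistic is evaluated on $(Z_i)$.

With $W_\ell(n)=\sum_{i\le n}\psi_\ell(Z_i)$, the difference $Q_n-M_n^Z$ is a centered i.i.d. sum with finite variance. It is $\lesssim n^{1/2}$, so it suffices to couple $M$ with $M^Z$. All paths and Gaussian objects take values in Polish spaces. Couplings of paths can thus be glued together, and realized on an extension of the original space, through regular conditional distributions.

Divide $\mathbb N$ into consecutive epochs $I_1,I_2,\dots$ with $|I_m|=2^m$. Let $m(j)$ be the index of the epoch containing $j$. The first tool is proved in Appendix C.

**Proposition 1.** *Let $(\beta_m)$ be positive and nondecreasing. Let $h^{(m)}$ be symmetric canonical kernels, and let $t^{(m)}$ be centered functions with values in $\mathbb R^s$, $s\le3$. Suppose that, for all $x,y$,*
$$\|h^{(m)}(x,\cdot)\|_2\le\beta_m,\qquad|h^{(m)}(x,y)|\le2^{m/2}\beta_m,\qquad|t^{(m)}(x)|\le\beta_m.$$
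*Put $\widetilde M_n=\sum_{i<j\le n}h^{(m(j))}(X_i,X_j)$ and $\widetilde T_n=\sum_{j\le n}t^{(m(j))}(X_j)$. There is a coupling such that, for an absolute constant $C$,*
$$n^{-1/2}|\widetilde M_n-\widetilde M_n^Z|+|\widetilde T_n-\widetilde T_n^Z|=O_{a.s.}(\beta_{m(n)}\log^Cn).$$

For the second tool assume $h\ne0$, as we may in Theorem 2, and let $s=\min(\operatorname{rank}\mathcal K,3)$. Choose a bounded centered function $f$ with values in $\mathbb R^s$ such that $t=\mathcal Kf$ has linearly independent components. Then $t$ is centered and $|t|\le\|f\|_2\,\kappa$. Put $T_n=\sum_{i\le n}t(X_i)$.

Given deterministic vectors $\vartheta_i\in\mathbb R^s$, let $\Theta_n=\sum_{i\le n}\vartheta_i$ and $\pi_i=|\vartheta_i|\sup|f|$. We *tilt by* $\Theta$ as follows.

- If $0<\pi_i\le1$, then with probability $\pi_i$, independently of everything else, $X_i'$ is a fresh draw from $(1+\langle\vartheta_i,f\rangle/\pi_i)P$. In all other cases $X_i'=X_i$.
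- $Z_i'$ is $Z_i$ plus the coefficient vector of $\langle\vartheta_i,f\rangle$ in the basis $(\varphi_k)$.

Let $M'$ and $M^{Z\prime}$ be the statistics of the tilted samples.

**Lemma 1.** *Suppose that $\vartheta_i\lesssim i^{a-1}$ with $0<a<1/2$. The laws of $(X_i')$ and $(Z_i')$ are absolutely continuous with respect to those of $(X_i)$ and $(Z_i)$, and*
$$|M_n'-M_n-\langle\Theta_n,T_n\rangle|+|M_n^{Z\prime}-M_n^Z-\langle\Theta_n,T_n^Z\rangle|\lesssim n^{(1+a)/2}+n^{2a}.$$

*Proof.* Only finitely many $\pi_i$ exceed one. Deleting those $\vartheta_i$ changes $\langle\Theta_n,T_n\rangle$ by $\lesssim n^{1/2}$, so we may assume there are none. Then $X_i'$ has law $P+\phi_i$, where $\phi_i=\langle\vartheta_i,f\rangle P$. Since $\sum|\vartheta_i|^2<\infty$, the product densities form an $L^2$-bounded martingale. This gives absolute continuity.

Write $\delta_{X_i'}=\delta_{X_i}+\nu_i+\phi_i$. The signed measure $\nu_i$ has mean zero, and for $g\in L^2(P)$,
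$$\mathbb E\nu_i(g)^2\le\mathbb E\{g(X_i')-g(X_i)\}^2\le6\pi_i\|g\|_2^2.$$
Extend $h$ bilinearly to measures. With all indices at most $n$,
$$M_n'-M_n=\sum_{i\ne j}h(\delta_{X_i},\nu_j)+\sum_{i<j}h(\nu_i,\nu_j)+\sum_{i\ne j}\langle t(X_i)+\nu_i(t),\vartheta_j\rangle+\sum_{i<j}h(\phi_i,\phi_j).$$
The first two sums are martingales with variance $O(n\sum_{j\le n}\pi_j)\lesssim n^{1+a}$. The last sum is $\lesssim n^{2a}$. The third differs from $\langle T_n+\sum_i\nu_i(t),\Theta_n\rangle$ by an $L^2$-bounded martingale, and $\sum_{i\le n}\nu_i(t)\lesssim n^{a/2}$. This proves the estimate for $M'$.

For the Gaussian sample, use the Cameron–Martin theorem and the same expansion with $\nu_i=0$. ∎

### A.2 Proof of Theorem 2

Put $\rho=1/p$. For $\delta>0$ define
$$\tau=6p\delta,\qquad\zeta=7p\delta,\qquad a=\rho+2\zeta,\qquad\eta=\delta/2.$$
Since $0<\rho<1/2$, we can fix $\delta$ so small that
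$$a/2\le\rho-\delta,\qquad2a\le1/2+\rho-\delta.\tag{6}$$
The error in Lemma 1 is then $\lesssim n^{\gamma-\delta}$. The *window of $n$* is $\{k:|k-n|\le n^{1-\tau}\}$. A bar over a sequence denotes its average over this window.

**Step 1: an error that is locally a single step.** In epoch $m$ set $\beta=2^{m(\rho-\delta)}$. Let $h^{(m)}$ be the canonical projection of
$$h(x,y)\,\mathbf 1\{\kappa(x)\le\beta,\ \kappa(y)\le\beta,\ |h(x,y)|\le2^{m/2}\beta\}.$$
Let $t^{(m)}$ be the centered version of $t\mathbf 1\{|t|\le\beta\}$. Proposition 1 applies with $\beta_m=4\beta$, and its coupling gives
$$\widetilde M_n-\widetilde M_n^Z\lesssim n^{\gamma-\delta},\qquad\widetilde T_n-\widetilde T_n^Z\lesssim n^{\rho-\delta}.\tag{7}$$
Write $r=4p/(p+2)=2/\gamma$, so that $r<p$. The moment assumptions give
$$\|h-h^{(m)}\|_2^2+\|t-t^{(m)}\|_2^2\lesssim\beta^{2-p}+(2^{m/2}\beta)^{2-r}\lesssim(2^m)^{2\rho-1+p\delta}.$$
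Thus $R=M-\widetilde M$ and $R^Z$ are martingales whose $j$th increments have variance $\lesssim j^{2\gamma-1+p\delta}$. With $E=M-M^Z$, we obtain
$$E_n\lesssim n^{\gamma+p\delta/2},\qquad T_n-T_n^Z\lesssim n^{\rho+p\delta/2}.\tag{8}$$
The oscillation of the Gaussian chaos $R^Z$ over the window of $n$ is $\lesssim n^{\gamma+(p\delta-\tau)/2}\le n^{\gamma-\delta}$.

We next show that $R$ makes at most one large move in each window. For $j\in I_m$, the conditional variance of its $j$th increment is
$$v_j=\Big\|\sum_{i<j}(h-h^{(m)})(X_i,\cdot)\Big\|_2^2.$$
By Doob's inequality in each epoch and the Borel–Cantelli lemma, $v_j\le j^{2\gamma-1+(p+1)\delta}$ for all large $j$. Delete the increments for which this fails. This preserves the martingale property and affects only finitely many windows.

Let $N$ be a power of two. The windows of all $n\in[N,2N]$ can each be placed inside one of $O(N^\tau)$ intervals of length $O(N^{1-\tau})$. Starting from any stopping time in such an interval, the conditional probability of moving by more than $N^{\gamma-\delta}$ before the interval ends is $O(N^{-\tau+(p+3)\delta})$. The probability that some interval contains two successive such moves is therefore $O(N^{-\tau+2(p+3)\delta})$. This is summable over $N$.

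Together with (7), this shows that on the window of $n$ the sequence $E$ is within $\lesssim n^{\gamma-\delta}$ of a function with at most one step. Since $M_k^Z-M_{k-1}^Z\lesssim k^{1/2}$, a step at time $k$ has height $D_k$ up to the same error. Fewer than half the points of the window lie on the opposite side of the step from $n$. Hence
$$\Big(|E_n-\bar E_n|-\frac12\max_{|k-n|\le n^{1-\tau}}|D_k|\Big)_+\lesssim n^{\gamma-\delta}.\tag{9}$$
It remains to remove $\bar E$.

**Step 2: expressing the average error as a tilt.** We claim that there are random vectors $y_n\in\mathbb R^s$ with
$$y_n\lesssim n^{\rho+p\delta/2},\qquad E_n-\langle y_n,T_n\rangle\lesssim n^{\gamma-\delta}.\tag{10}$$

Suppose first that $s=3$. Kesten (1978) proved that a random walk in $\mathbb R^3$ whose steps are not confined to a plane satisfies $n^{-c}|T_n|\to\infty$ almost surely for every $c<1/2$. By (8), we can take $y_n=E_nT_n/|T_n|^2$, with $y_n=0$ when $T_n=0$.

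Suppose next that $s\le2$. Then $h(x,x')=t(x)^\top\mathsf A\,t(x')$ for a symmetric matrix $\mathsf A$, and
$$2M_n=T_n^\top\mathsf AT_n-\sum_{i\le n}t(X_i)^\top\mathsf A\,t(X_i).$$
The same identity holds for $Z$. The two diagonal sums have the same mean, so by the Marcinkiewicz–Zygmund strong law they differ by $\lesssim n^{1/2}+n^{2\rho}$. By (6) and (8), $y_n=\mathsf A(T_n-T_n^Z)$ satisfies (10).

Comparison with $T^Z$ shows that the oscillation of $T$ over the window of $n$ is $\lesssim n^{(1-\tau)/2}+n^{\rho+p\delta/2}$. Averaging (10) therefore gives
$$\bar E_n-\langle\bar y_n,T_n\rangle\lesssim n^{\gamma-\delta}.$$
Consecutive windows differ by a bounded number of points, so
$$\bar y_n-\bar y_{n-1}\lesssim n^{\rho+p\delta/2+\tau-1}\le n^{\rho+\zeta-\delta-1}.$$

Let $k_j=\lfloor j^{1/\zeta}\rfloor$, so that $k_j-k_{j-1}=O(k_j^{1-\zeta})$. Let $\hat y$ start at $0$ and interpolate $\bar y$ linearly at the points $k_j$, $j\ge1$. Denote its slope on $(k_{j-1},k_j]$ by $u_j$. Then $\hat y_n-\bar y_n\lesssim n^{\rho-\delta}$, and consequently
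$$u_j\lesssim k_j^{\rho+\zeta-\delta-1},\qquad\bar E_n-\langle\hat y_n,T_n\rangle\lesssim n^{\gamma-\delta}.\tag{11}$$

**Step 3: hiding the tilt.** Lemma 1 does not apply to $\hat y$, because $\hat y$ depends on both samples. We mask this dependence with a larger independent tilt.

Let $\Theta$ start at $0$ and have slope $k_j^{a-1}G_j$ on $(k_{j-1},k_j]$. Here the $G_j$ are i.i.d. standard normal vectors in $\mathbb R^s$, independent of $(X,Z)$. By (11), almost surely,
$$\sum_j|u_j|^2k_j^{2-2a}=\sum_jO(k_j^{-2\zeta})<\infty.$$
Apply the Cameron–Martin theorem conditionally on $(X,Z)$. It shows that the law of $(Z,\Theta+\hat y)$ is absolutely continuous with respect to the law of the independent pair $(Z,\Theta)$.

Now tilt $X$ by $\Theta$ and tilt $Z$ by $\Theta+\hat y$. The conclusions of Lemma 1 hold for the first tilt by Fubini's theorem. They hold for the second by Fubini's theorem and the absolute continuity just established. Therefore, up to an error $\lesssim n^{\gamma-\delta}$,
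$$M_n'-M_n^{Z\prime}=E_n-\langle\hat y_n,T_n\rangle+\langle\Theta_n+\hat y_n,T_n-T_n^Z\rangle.$$
The last term is $\lesssim n^{2a}\le n^{\gamma-\delta}$. By (11), the right side equals $E_n-\bar E_n$ up to the same error.

The increments of $\langle\Theta_n,T_n\rangle$ are $\lesssim n^{a+\rho}$, because $t(X_n)\lesssim n^\rho$. Hence the $n$th jump of $M'$ differs from $D_n$ by $\lesssim n^{\gamma-\delta}$. By (9), the pair $(M',M^{Z\prime})$ satisfies (3), with the jumps of $M'$ on the right side.

**Step 4: restoring the marginals.** We use the following theorem of Goldstein (1979). If the laws of two real random sequences agree on the tail $\sigma$-field, the sequences can be coupled so that almost surely they coincide from some index on.

A tail event of $(M_n)$ is invariant under finite permutations of the sample. By the Hewitt–Savage law it has probability zero or one. The law of $M'$ is absolutely continuous with respect to that of $M$, so the two laws agree on the tail $\sigma$-field. Thus $M'$ eventually coincides with an exact copy of $M$. Likewise, $M^{Z\prime}$ eventually coincides with an exact copy of $M^Z$. Gluing these two couplings to that of Step 3 proves (3).

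Finally, (4) follows from (1) and (3) once we know that
$$\max_{n<k\le n+n^{1-\tau}}|D_k|=O_{\mathbb P}(n^{\gamma-\eta}).$$
The jumps of $\widetilde M$ are $\lesssim n^{\gamma-\delta}$ by (7). The squared jumps of $R$ in this range have total expectation $\lesssim n^{2\gamma+p\delta-\tau}\le n^{2\gamma-2\delta}$. This completes the proof. ∎

### A.3 Proof of Theorem 1

Keep $\delta,\tau,\zeta,a,\eta$ as above. Replace $M$, $D_k$ and $\gamma$ by $S$, $h_1(X_k)$ and $\rho$.

In Step 1, apply Proposition 1 with $h^{(m)}=0$ and with $t^{(m)}$ the centered truncation of $h_1$. The discarded increments again have variance $\lesssim j^{2\gamma-1+p\delta}$, and the increments of $S^Z$ are $\lesssim1$. So (9) holds for $E=S-S^Z$.

In Step 2, take $y=E$ and replace $T_n$ and $T_n^Z$ by the constant $1$. In Step 3, tilt with a bounded centered $f$ such that $\mathbb E(fh_1)(X_1)=1$. The proof of Lemma 1 gives
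$$S_n'-S_n-\Theta_n\lesssim n^{a/2}\le n^{\rho-\delta},$$
and the Gaussian sum is shifted by exactly its tilt. The rest of the proof is unchanged. ∎

## B Proof of Theorem 3

Statement 1 implies statement 2, and statement 2 implies statement 3 by (1). Recall that $r=2/\gamma=4p/(p+2)$.

**Statement 4 implies statement 1.** For independent centered $Y_i$, $z>0$ and $q\ge1$, the inequality of Fuk and Nagaev (1971) gives
$$\mathbb P\Big(\Big|\sum Y_i\Big|>z\Big)\le\sum\mathbb P(|Y_i|>z/q)+2\Big(eq\sum\mathbb EY_i^2/z^2\Big)^q.$$
Apply it conditionally on $X_n$, with $q=p$. For each $\epsilon>0$,
$$\mathbb P(|D_n|>\epsilon n^\gamma)\le n\,\mathbb P(|h|>\epsilon n^\gamma/p)+\mathbb E\min(1,C_{p,\epsilon}\,\kappa^{2p}n^{-2}).$$
The sum over $n$ is bounded by a multiple of $1+\mathbb E|h|^r+\mathbb E\kappa^p$. Thus $D_n=o_{a.s.}(n^\gamma)$, and (3) gives statement 1.

**Statement 3 implies statement 4.** The sets $A_m$ below are of the kind used by Latała and Zinn (2000) for the strong law.

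Divide $\mathbb N$ into consecutive blocks $I_1',I_1'',I_2',I_2'',\dots$, where $I_m'$ and $I_m''$ have size $n=2^m$. By the Hewitt–Savage law, $\limsup|D_j|/j^\gamma$ is a constant. After rescaling $h$, we may assume that almost surely
$$\max_{j\in I_m''}|D_j|\le n^\gamma/4\quad\text{for all large }m.\tag{12}$$
Let $(X_i^*)$ be an independent copy of the sample and put $\bar X_i=(X_i,X_i^*)$. Define
$$\hat h(\bar x,\bar y)=h(x,y)-h(x^*,y)-h(x,y^*)+h(x^*,y^*),$$
$$\mathcal A_m=\Big\{\max_{j\in I_m''}\Big|\sum_{i\in I_m'}\hat h(\bar X_i,\bar X_j)\Big|>n^\gamma\Big\}.$$

Toss a fair coin for each block to choose between $X$ and $X^*$ on that block. The resulting sample is i.i.d., so it satisfies (12). Condition on both samples and on the earlier coins. The inner sum in $\mathcal A_m$ is then the alternating sum of the four values of $D_j$ produced by the coins of $I_m'$ and $I_m''$. On $\mathcal A_m$, the inequality in (12) therefore fails with conditional probability at least $1/4$. By Lévy's conditional Borel–Cantelli lemma, only finitely many $\mathcal A_m$ occur. These events are independent, so $\sum\mathbb P(\mathcal A_m)<\infty$.

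Exchanging $X_i$ and $X_i^*$ changes the sign of the $i$th summand. A Rademacher sum exceeds half its standard deviation in absolute value with probability at least $3/16$. Hence, with $z_m=4n^{2\gamma}$,
$$\sum_m\mathbb P(\mathcal B_m)<\infty,\qquad\mathcal B_m=\Big\{\max_{j\in I_m''}\sum_{i\in I_m'}\hat h^2(\bar X_i,\bar X_j)>z_m\Big\}.$$

Put
$$v_m(y)=\mathbb E\min\{\hat h^2(\bar X_1,y),z_m\},\qquad A_m=\{y:nv_m(y)>4z_m\},\qquad\alpha_m=\mathbb P(\bar X_1\in A_m).$$
For $y\in A_m$, Chebyshev's inequality for the truncated summands shows that $\sum_i\hat h^2(\bar X_i,y)>z_m$ with probability at least $1/2$. Thus $\mathbb P(\mathcal B_m)\ge\{1-(1-\alpha_m)^n\}/2$, and so $\sum2^m\alpha_m<\infty$.

Let $N_m$ count the pairs $(i,j)\in I_m'\times I_m''$ with $\bar X_i,\bar X_j\notin A_m$ and $\hat h^2(\bar X_i,\bar X_j)>z_m$. For $y\notin A_m$ we have $\mathbb P\{\hat h^2(\bar X_1,y)>z_m\}\le4/n$. It follows that $\mathbb EN_m^2\le(\mathbb EN_m)^2+9\mathbb EN_m$, and therefore
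$$\mathbb P(\mathcal B_m)\ge\mathbb P(N_m>0)\ge\frac{\mathbb EN_m}{\mathbb EN_m+9}.$$
Hence $\sum\mathbb EN_m<\infty$.

For almost every $y\in A_m$ there is a last $k\ge m$ with $y\in A_k$. For this $k$,
$$\mathbb P\{\hat h^2(\bar X_1,y)>z_m\}\le v_{k+1}(y)/z_m\le C2^{(2\gamma-1)k-2\gamma m}.$$
Since $\gamma<1$, we conclude that
$$\sum_m4^m\mathbb P(\hat h^2>z_m)\le\sum_m\mathbb EN_m+C\sum_k2^k\alpha_k\sum_{m\le k}2^{-(2-2\gamma)(k-m)}<\infty.$$
This says that $\mathbb E|\hat h|^r<\infty$.

Next let $\hat\kappa^2(y)=\mathbb E\hat h^2(\bar X_1,y)$. Splitting $\hat h^2$ at $z_m$ and using Markov's inequality gives
$$2^m\mathbb P(\hat\kappa^2>5z_m2^{-m})\le2^m\alpha_m+4^mz_m^{-1}\mathbb E\hat h^2\mathbf 1\{\hat h^2>z_m\}.$$
The last terms sum to at most a multiple of $\mathbb E|\hat h|^r$. As $z_m2^{-m}=4\cdot2^{2m/p}$, we obtain $\mathbb E\hat\kappa^p<\infty$. Finally, $h$ is the average of $\hat h$ over the starred variables, so Jensen's inequality yields $(\mathrm M_p)$.

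**Regularly varying rates.** Write the index of $(a_n)$ as $1/2+1/p$. Necessity follows from the bound on $Q_n-Q_{n-1}$. Conversely, if $D_n=o_{a.s.}(a_n)$, then statement 3 holds for every $2<p'<p$, and hence so does $(\mathrm M_{p'})$. Now apply (3). ∎

## C Proof of Proposition 1

Notation is local to this appendix, and $C$ denotes absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

### C.1 The statement for one epoch

Let $n=2^m$ with $m\ge1$. As in the Komlós–Major–Tusnády construction, we work in the Haar basis $\chi_1,\dots,\chi_n\in\{0,\pm1\}^n$. Here $\chi_1\equiv1$ and $n_1=n$. For $2^j<a\le2^{j+1}$, the vector $\chi_a$ is supported on a dyadic interval of length $n_a=n2^{-j}$.

Put $e_a=\chi_a/\sqrt{n_a}$ and $\chi(i)=(\chi_a(i))_{a\le n}$. Then $|\chi(i)|^2=m+1$. When $k$ is a power of two, $\sum_{a\le k}e_a(i)^2=k/n$.

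Let $X$ be a finitely supported random vector in $\mathbb R^d$ with mean zero and covariance $I$, and let $Z$ be standard normal in $\mathbb R^d$. The letters $x,y$ range over the support of $X$. Let $K$ be symmetric and let $B$ have at most $n$ rows. Assume that
$$|Kx|^2+|Bx|^2\le1,\qquad|x^\top Ky|\le\sqrt n.$$
Let $F(\xi_1,\dots,\xi_n)$ be the vector with the at most $2n^2$ coordinates
$$n^{-1/2}\sum_{i\ne j}\chi_a(i)\chi_b(j)\,\xi_i^\top K\xi_j,\qquad\sum_i\chi_a(i)(B\xi_i)_\nu.$$

**Proposition 2.** *I.i.d. copies of $X$ and i.i.d. copies of $Z$ can be coupled so that*
$$\mathbb E\|F(X_1,\dots,X_n)-F(Z_1,\dots,Z_n)\|_\infty\le(Cm)^C.$$

### C.2 Interpolation and matrix estimates

We interpolate through a martingale embedding, an idea used for sums by Eldan, Mikulincer and Zhai (2020). Let $\mu_u$ be the Wright–Fisher diffusion on the probability vectors over the support of $X$, started at the law of $X$ (Ethier and Kurtz, 1986, Chapter 10). Its generator is
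$$\frac12\sum_{x,y}\mu(x)\{\mathbf 1_{x=y}-\mu(y)\}\,\partial_x\partial_y.$$
Let $b_u$ and $A_u$ be the mean and covariance matrix of $\mu_u$. Then $b_u$ is a martingale with $d\langle b\rangle_u=A_u\,du$, and $\mathbb EA_u=I-\mathbb Eb_ub_u^\top$. Hence $\mathbb EA_u=e^{-u}I$, and $b_\infty$ has the law of $X$.

Fix $u$ and put $\varepsilon=e^{-u}$. Take independent copies $(\mu_i,b_i,A_i)$ of $(\mu_u,b_u,A_u)$, and independent standard normal vectors $Z_i$. Define
$$\xi_i=b_i+\sqrt\varepsilon Z_i,\qquad\Delta_i=A_i-\varepsilon I,\qquad\bar A_i=A_i+\varepsilon I.$$
The $\xi_i$ are centered with covariance $I$. Let $\Delta$ and $\bar A$ be the block-diagonal matrices with blocks $\Delta_i$ and $\bar A_i$. Then $-\bar A\preceq\Delta\preceq\bar A$.

For a random matrix $Y$ and a positive, possibly random, number $c$, write $Y\prec c$ if the $L^q$ norm of $\|Y\|/c$ is at most $(Cq)^C$ for all $q\ge2m$. This relation is preserved by products of boundedly many factors, by sums of $(Cm)^C$ terms and by maxima of $n^C$ terms.

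For independent random matrices $Y_1,\dots,Y_n$ of rank at most one and $q\ge2m$,
$$\Big\|\sum(Y_i-\mathbb EY_i)\Big\|_{L^q}\le C\sqrt q\,\Big\|\,\big\|\textstyle\sum Y_iY_i^\top\big\|^{1/2}+\big\|\sum Y_i^\top Y_i\big\|^{1/2}\Big\|_{L^q},\tag{13}$$
$$\Big\|\,\big\|\textstyle\sum Y_iY_i^\top\big\|^{1/2}\Big\|_{L^q}\le C\big\|\sum\mathbb EY_iY_i^\top\big\|^{1/2}+C\sqrt q\,\big\|\max_i\|Y_i\|\big\|_{L^q}.\tag{14}$$
These follow as in Rudelson (1999). Symmetrization and the noncommutative Khintchine inequality give (13), even for $q\ge m$, because the matrices involved have rank at most $n$. Applying (13) to $Y_iY_i^\top$ with exponent $q/2$ and solving a quadratic inequality gives (14).

For a deterministic matrix $T$ we have $\|T\|_{\rm HS}\le\max_x|Tx|$, and hence $T\xi_j\prec\max_x|Tx|$. For deterministic vectors $c_j$, inequalities (13) and (14) therefore give
$$\begin{aligned}&\Big\|\sum_jT\xi_jc_j^\top\Big\|+\Big\|\sum_j|T\xi_j|^2c_jc_j^\top\Big\|^{1/2}\\&\qquad\prec\|T\|_{\rm HS}\Big\|\sum_jc_jc_j^\top\Big\|^{1/2}+\|T\|\Big(\sum_j|c_j|^2\Big)^{1/2}+\max_x|Tx|\max_j|c_j|.\end{aligned}\tag{15}$$
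This also holds when the $\xi_j$ are copies of $X$ or of $Z$.

Let $V$ be the vertical stack of matrices $V_1,\dots,V_n$, each with $d$ rows. We say that $V$ has *type $c$* if the following hold.

- Each $V_i$ is a deterministic affine function of $(\xi_j)_{j\ne i}$.
- $V\prec c$.
- $V_i^\top x\prec1$, uniformly in $i$ and $x$.

**Lemma 2.** *If $V$ and $V'$ have types $c$ and $c'$, then*
$$V^\top\Delta V'\prec1+\sqrt\varepsilon(c+c'),\qquad\bar A^{1/2}V\prec1+\sqrt\varepsilon\,c.$$

*Proof.* We first decouple by random selection, a standard device (de la Peña and Giné, 1999). The Hoeffding decomposition in $(\xi_j)_{j\ne i}$ reads
$$V_i^\top\Delta_iV_i'=\sum_{S\not\ni i,\ |S|\le2}g_{i,S}(\Delta_i,\xi_S).$$
Each term is linear in the centered matrix $\Delta_i$ and is centered in each $\xi_j$ with $j\in S$. Let $\Sigma$ be $V^\top\Delta V'$ with $V$ and $V'$ evaluated on an independent copy $\xi'$.

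For a fixed index set $H$, the sum of the $g_{i,S}$ over $i\in H$ and $S\cap H=\emptyset$ has the law of a conditional expectation of $\Sigma$. Average over sets $H$ that omit each index independently with probability $z$. This gives
$$(1-z)\Big\|\sum_{i,S}z^{|S|}g_{i,S}\Big\|_{L^q}\le\|\Sigma\|_{L^q}.$$
The sum is a quadratic polynomial in $z$. Extrapolating from $z=0,\frac14,\frac12$ to $z=1$ yields $\|V^\top\Delta V'\|_{L^q}\le C\|\Sigma\|_{L^q}$.

Let $\sqrt2\,\zeta_i$ be the difference of two conditionally independent draws from $\mu_i$. Then $\mathbb E(\zeta_i\zeta_i^\top\mid\mu_i)=A_i$. By Jensen's inequality we may replace $A_i$ in $\Sigma$ by $\zeta_i\zeta_i^\top$.

Put $v_i=V_i(\xi')^\top\zeta_i$ and $v_i'=V_i'(\xi')^\top\zeta_i$. By independence, $\max_i(|v_i|+|v_i'|)\prec1$. Applying (14) conditionally on $\xi'$ gives $\|\sum v_iv_i^\top\|^{1/2}\prec1+\sqrt\varepsilon\,c$, and similarly for $v_i'$. Now (13), applied conditionally to $v_iv_i'^\top$, proves the first claim. The second follows from $\bar A=\Delta+2\varepsilon I$. ∎

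### C.3 A factorization of the gradient

Define
$$\Psi=\Big[\,n^{-1/2}\sum_jK\xi_j\chi(j)^\top,\ \ B^\top\Big].$$
An additional subscript $i$ on $\Psi$, and on $\Phi_g$ and $\Gamma_g$ below, means that the term $j=i$ is omitted. Let $J$ be the stack of the blocks $\chi(i)^\top\otimes\Psi_i$. The gradients of the coordinates of $F$ are the columns of $J\mathsf S$. Here $\mathsf S$ sends a coefficient array $(c_{ab})$ to $(c_{ab}+c_{ba})$ and fixes the linear coordinates, so $\|\mathsf S\|\le2$.

**Spectral groups.** Let $\Lambda=(K^2+B^\top B)^{1/2}$, so that $|\Lambda x|\le1$ and $\|\Lambda\|_{\rm HS}\le1$. Put $\ell_g=2^{-g/2}$. For $0\le g<m$, let $P_g$ be the spectral projection of $\Lambda$ for $(\ell_{g+1},\ell_g]$. Let $P_m$ be the one for $[0,\ell_m]$, where $\ell_m=n^{-1/2}$.

With $K_g=P_gK$, we have
$$\|K_g\|,\ \|BP_g\|\le\ell_g,\qquad|K_gx|,\ |K_g^\top x|,\ |BP_gx|\le1,\qquad|x^\top K_gy|\le2\sqrt n.$$
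The last bound uses $|(I-P_m)x|\le\sqrt n$. Applying (15) with $T=x^\top K_g$ and $c_j=n^{-1/2}\chi(j)$ gives
$$\Psi_i^\top P_gx\prec1.\tag{16}$$
For $g<m$ we also have $|P_gx|\le\sqrt2/\ell_g$, and therefore
$$\|P_g\bar A_iP_g\|\le3\ell_g^{-2}.\tag{17}$$

**Nearly orthonormal columns.** Let $L\ge1$ be chosen below, and put $\sigma_g=\|K_g\|_{\rm HS}$. Let $d_g$ be the largest of $1,2,4,\dots$ that does not exceed $\sigma_g^2/(L\ell_g^2)$. If there is none, set $d_g=0$ and read the matrices with $d_g$ rows or columns as empty. Define
$$e^g(j)=(e_b(j))_{b\le d_g},\qquad\Phi_g=\sigma_g^{-1}\sum_jK_g\xi_j\,e^g(j)^\top,\qquad E_g=I-\Phi_g^\top\Phi_g.$$
Since $d_g/(n\sigma_g^2)\le d_g\ell_g^2/\sigma_g^2\le1/L$, estimate (15) gives $\Phi_g,\Phi_{g,i}\prec1$. We claim that $E_g\prec L^{-1/2}$. The constants in both bounds do not depend on $L$.

The terms of $\Phi_g^\top\Phi_g$ with equal sample indices are $\sigma_g^{-2}|K_g\xi_j|^2e^g(j)e^g(j)^\top$. Their means sum to $I$, and each term is $\prec1/L$. Because $\mathbb E|K_g\xi_j|^4\le C\sigma_g^2$, the sum of their expected squares has norm at most $C/L$. By (13) and (14), their sum differs from $I$ by $\prec L^{-1/2}$.

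By random selection, the sum of the remaining terms has $L^q$ norm at most four times that of $\Phi_g'^\top\Phi_g$, where $\Phi_g'$ is an independent copy. Apply (15) conditionally, with $T=\Phi_g'^\top K_g/\sigma_g$. Each of its three terms is at most $\|\Phi_g'\|L^{-1/2}$. This proves the claim.

Now fix $L=(Cm)^C$ so that $\omega=\max_g\|E_g\|$ satisfies $\|\omega\|_{L^{4m}}\le1/4$. From here on, powers of $L$ are absorbed by $\prec$. Put
$$\Omega=\sum_{k=0}^m(2\omega)^k,\qquad Y_g=\sum_{k=0}^{m-1}E_g^k\Phi_g^\top.$$
Then
$$\|\Omega\|_{L^4}\le2,\qquad Y_g\prec\Omega,\qquad Y_g\Phi_g=I-E_g^m,\qquad\|E_g^m\|\le\Omega/n.$$

**The factorization.** Let $\mathsf w_g=\sigma_g\operatorname{diag}(\sqrt{n_b/n})_{b\le d_g}$. Its diagonal entries lie in $[\ell_g,1]$. The first $d_g$ columns of $P_g\Psi$ form $\Phi_g\mathsf w_g$, so we can write
$$P_g\Psi=\Phi_g[\mathsf w_g,0]+\Gamma_g,$$
where $\Gamma_g$ contains the other columns. For $b>d_g$ we have $\sigma_g^2n_b/n\le2L\ell_g^2$. Thus (15) gives $\Gamma_g,\Gamma_{g,i}\prec\ell_g$.

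Let $\Lambda_0$ be the restriction of $\Lambda$ to the range of $I-P_m$. Define
$$\mathsf w=\operatorname{diag}(\mathsf w_0,\dots,\mathsf w_m,\Lambda_0),\qquad\mathsf V_i=[\Phi_{0,i}\mathsf w_0,\dots,\Phi_{m,i}\mathsf w_m,\Lambda_0],$$
$$\mathsf Cv=\Big(Y_0v,\dots,Y_mv,\ \sum_{g<m}(P_g-\Phi_gY_g)v\Big),\qquad\mathsf N=\mathsf w^{-1}\mathsf C\Psi,\qquad\rho_i=\Psi_i-\mathsf V_i\mathsf N.$$

**Lemma 3.** *We have*
$$\mathsf V_i\mathsf w^{-1}\prec1,\qquad\mathsf V_i^\top x\prec1,\qquad\mathsf C\prec\Omega,\qquad\mathsf N\prec\Omega,\qquad\sum_i\rho_i^\top\bar A_i\rho_i\prec\Omega^2.$$

*Proof.* The first three bounds follow from the bounds on $\Phi_g$, $\Phi_{g,i}$ and $Y_g$, together with (16). Since $Y_g=Y_gP_g$,
$$Y_g\Psi=[\mathsf w_g,0]+\eta_g,\qquad\eta_g=Y_g\Gamma_g-E_g^m[\mathsf w_g,0]\prec\Omega\ell_g,$$
$$(P_g-\Phi_gY_g)\Psi=\Gamma_g-\Phi_g\eta_g\prec\Omega\ell_g.$$
The eigenvalues of $\mathsf w$ that belong to group $g$ are at least $\ell_g/\sqrt2$. Hence $\mathsf N\prec\Omega$.

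It suffices to prove the last bound for each $P_g\rho_i$ separately. For $g<m$,
$$P_g\rho_i=(\Phi_g-\Phi_{g,i})\eta_g-(\Gamma_g-\Gamma_{g,i}).$$
The two differences are the $i$th summands of $\Phi_g$ and $\Gamma_g$. The bound on the second term in (15) therefore gives $\sum_i\rho_i^\top P_g\rho_i\prec\Omega^2\ell_g^2$. Now use (17).

For $g=m$ we have $P_m\rho_i=\Gamma_{m,i}-\Phi_{m,i}\eta_m$. The stacks of the $\Gamma_{m,i}$ and of the $\ell_m\Phi_{m,i}$ both have type $1$, by (16) and $\ell_m=n^{-1/2}$. Apply Lemma 2 and use $\eta_m/\ell_m\prec\Omega$. ∎

**Lemma 4.** *We can write*
$$J^\top\Delta J=J^\top\mathcal U+\mathcal U^\top J+\mathcal R,$$
*where $\mathbb E\|\mathcal U\|\le\sqrt\varepsilon\,(Cm)^C$ and $\mathbb E\|\mathcal R\|\le(Cm)^C$. Given $(\mu_i)$, the matrix $\mathcal U$ is a polynomial in $(Z_i)$ of degree at most $Cm$.*

*Proof.* Let $V$, $\rho$ and $\bar J$ be the stacks of $\chi(i)^\top\otimes\mathsf V_i$, $\chi(i)^\top\otimes\rho_i$ and $\chi(i)^\top\otimes\Psi$. Let $\mathsf E$ be the orthogonal matrix with columns $e_a$. Put
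$$w=\operatorname{diag}(\sqrt{n_a})\otimes\mathsf w,\qquad N=I\otimes\mathsf N,\qquad\mathcal C=\mathsf E^\top\otimes\mathsf C.$$
Then $J=VN+\rho$ and $N=w^{-1}\mathcal C\bar J$. By Lemma 3 and $|\chi(i)|^2=m+1$,
$$\|Vw^{-1}\|=\max_i\|\mathsf V_i\mathsf w^{-1}\|\prec1,\qquad\bar A^{1/2}\rho\prec\Omega.$$
Also $\|J-\bar J\|\le\sqrt n\max_i\|\Psi_i-\Psi\|\prec1$.

Let $\Pi_0$ be the spectral projection of $\sqrt\varepsilon\,w$ for $(0,1]$. For $1\le k\le m$, let $\Pi_k$ be the one for $(2^{k-1},2^k]$. Then $V\Pi_k$ has type $2^k/\sqrt\varepsilon$. Define $J_0=V\Pi_0N+\rho$ and, for $k\ge1$,
$$J_k=V\Pi_kN,\qquad J_k^*=J_0+\dots+J_{k-1}+\tfrac12J_k.$$
Lemma 2 gives
$$\bar A^{1/2}J_0\prec\Omega,\qquad\Pi_kV^\top\Delta J_k^*\prec2^k\Omega.$$
For the summand $J_0$ of $J_k^*$ we have used the Cauchy–Schwarz inequality with $-\bar A\preceq\Delta\preceq\bar A$.

Since $\|w^{-1}\Pi_k\|\le2^{1-k}\sqrt\varepsilon$ for $k\ge1$,
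$$\mathcal U:=\mathcal C^\top\sum_{k=1}^mw^{-1}\Pi_kV^\top\Delta J_k^*\prec\sqrt\varepsilon\,\Omega^2.$$
By construction, $\bar J^\top\mathcal U=\sum_{k\ge1}J_k^\top\Delta J_k^*$. As $J=\sum_{k\ge0}J_k$, the stated identity holds with
$$\mathcal R=J_0^\top\Delta J_0+(\bar J-J)^\top\mathcal U+\mathcal U^\top(\bar J-J)\prec\Omega^2.$$
The bounds in expectation follow from $\|\Omega\|_{L^4}\le2$. The degree bound holds because $Y_g$ has degree at most $2m-1$ and $\Delta$ does not depend on $(Z_i)$. ∎

### C.4 Proof of Proposition 2

For a polynomial vector field $v$, put $\partial^*v(z)=\langle v(z),z\rangle-\operatorname{div}v(z)$. For a matrix field, apply $\partial^*$ to each column. If a matrix field $v$ has degree $k$, and $Z,Z'$ are independent standard normal vectors, then
$$\mathbb E\|\partial^*v(Z)\|_\infty\le(k+1)\,\mathbb E\|v(Z)^\top Z'\|_\infty.\tag{18}$$
To see this, we use a rotation argument as in Eskenazis and Ivanisvili (2020). The function
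$$\Xi(\alpha)=v(Z\cos\alpha+Z'\sin\alpha)^\top(Z'\cos\alpha-Z\sin\alpha)$$
is a trigonometric polynomial of degree at most $k+1$, and its law does not depend on $\alpha$. Bernstein's inequality for trigonometric polynomials, applied in the normed space $L^1(\ell_\infty)$, bounds $\mathbb E\|\Xi'(0)\|_\infty$ by the right side of (18). Since $\mathbb E\{\Xi'(0)\mid Z\}=-\partial^*v(Z)$, inequality (18) follows.

By Kantorovich duality and mollification, it suffices to compare expectations of smooth functions $\phi$ with bounded derivatives and $\|\nabla\phi\|_1\le1$. Let $G$ be an independent standard normal vector of the same dimension as $F$. Adding $G$ to $F$ changes these expectations by at most $C\sqrt m$.

The map $F$ is affine in each argument. Itô's formula and Lemma 4 therefore give
$$\begin{aligned}\frac d{du}\mathbb E\phi(F(\xi)+G)&=\tfrac12\mathbb E\operatorname{tr}(\nabla^2\phi\ \mathsf S^\top J^\top\Delta J\mathsf S)\\&=\mathbb E\operatorname{tr}\{\nabla^2\phi\,(J\mathsf S)^\top\mathcal U\mathsf S\}+\tfrac12\mathbb E\operatorname{tr}(\nabla^2\phi\ \mathsf S^\top\mathcal R\mathsf S).\end{aligned}$$
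Integrate by parts in $(Z_i)$ in the first term and in $G$ in the second. The derivative becomes
$$\varepsilon^{-1/2}\,\mathbb E\langle\nabla\phi,\partial^*(\mathcal U\mathsf S)\rangle+\tfrac12\mathbb E\langle\nabla\phi,\mathsf S^\top\mathcal R\mathsf SG\rangle.$$
By (18) and the usual bound for a maximum of $2n^2$ Gaussian variables, its absolute value is at most
$$Cm^{3/2}\varepsilon^{-1/2}\,\mathbb E\|\mathcal U\|+C\sqrt m\,\mathbb E\|\mathcal R\|\le(Cm)^C.$$

Integrate over $0\le u\le\log n$. At $u=0$ we have $\xi_i=Z_i$. At $u=\log n$, let $X_i$ be the terminal value of the $i$th martingale. Then $\xi_i-X_i$ is centered with covariance $2I/n$. Orthogonality and $\sum_an_a=n(m+1)$ give $\mathbb E|F(\xi)-F(X)|^2\le C(m+1)^2$. This completes the proof. ∎

### C.5 All epochs

We return to the setting of Proposition 1. Let $\chi_a^m$ be the Haar vectors on $I_m$. Let $H$ be the array with entries
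$$\frac1{\beta_m2^{m/2}}\sum_{\substack{i\in I_m,\ j\in I_{m'}\\i\ne j}}\chi_a^m(i)\chi_b^{m'}(j)\,h^{(m)}(X_i,X_j)\quad(m'\le m),\qquad\frac1{\beta_m}\sum_{i\in I_m}\chi_a^m(i)\,t^{(m)}(X_i).$$
We call $m$ the level of these entries. Let $\|H\|_*$ be the supremum of their absolute values, each divided by its level to the power $C_2$. The absolute constant $C_2$ is chosen below.

The indicator of an initial segment of $I_m$ has Haar coefficients whose absolute values sum to at most $m+1$. It therefore suffices to find a coupling with $\mathbb E\|H-H^Z\|_*\le C$.

We make two reductions. First, it suffices to prove this bound uniformly for arrays with finitely many levels. Indeed, the couplings of two laws on $\mathbb R^{\mathbb N}$ form a weakly compact set, and $\|\cdot\|_*$ is an increasing limit of continuous functions.

Second, we may replace the finitely many kernels and functions involved by their conditional expectations with respect to a finite partition of the sample space. This preserves the hypotheses, and the arrays converge in $L^2$ as the partition is refined. Choose an orthonormal basis of the centered functions on the partition. Then $X$ becomes a finitely supported vector as in Section C.1, and every centered function of $X$ is linear.

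Now replace the data by Gaussian vectors one epoch at a time. Consider epoch $m$, put $n=2^m$, and condition on all other epochs. The entries that change are the quadratic entries of this epoch and entries of the form
$$\sum_{i\in I_m}\chi_a^m(i)\langle c_\nu,X_i\rangle,$$
where the vectors $c_\nu$ are fixed by the conditioning. List them in order of their level $m_\nu\ge m$, so that $\log(e\nu)\le Cm_\nu$. Let $B$ have rows $m_\nu^{-C_1}c_\nu^\top$.

Fix $x$ and another epoch $m'$, and put $\bar m=\max(m,m')$. By (15), the vector of those $\langle c_\nu,x\rangle$ that come from epoch $m'$ has Euclidean norm at most $(C\bar m)^C$ in $L^{4\bar m}$. For a large absolute $C_1$, summing over $m'$ gives
$$\mathbb E\varrho\le C,\qquad\varrho=(\mathbb E_X|BX|^{4m})^{1/(4m)}.$$

Let $\widetilde Bx$ be the centered version of $Bx\,\mathbf 1\{|Bx|\le2\varrho\}$. Then
$$|\widetilde Bx|\le4\varrho,\qquad\|\widetilde B\|_{\rm HS}\le\varrho,\qquad\|B-\widetilde B\|_{\rm HS}^2\le4\varrho^2n^{-4}.$$
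We treat three parts separately.

- The entries generated by $B-\widetilde B$ have expected Euclidean norm at most $C\varrho$, for either sample.
- At most $n$ rows of $\widetilde B$ have squared norm above $\varrho^2/n$. After rescaling, Proposition 2 applies to these rows together with the quadratic entries. The expected maximal errors are at most $\varrho(Cm)^C$ and $(Cm)^C$, respectively.
- The entries generated by the other rows have variance at most $\varrho^2$. For either sample they exceed $z\varrho$ in absolute value with probability at most $Ce^{-z/C}$, by Bernstein's inequality or the Gaussian tail bound. After division by $\log(e\nu)$, their maximum has expectation at most $Cm\varrho$.

Averaging over the other epochs, the replacement of epoch $m$ moves the law of the array by at most $(Cm)^Cm^{C_1+1-C_2}$ in the Kantorovich distance for $\|\cdot\|_*$. For $C_2$ large enough, these bounds are summable over $m$. This proves Proposition 1. ∎
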